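\documentclass[11pt,a4paper]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[hidelinks]{hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bk}{\boldsymbol{k}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bzero}{\boldsymbol{0}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cond}{cond}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
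\numberwithin{equation}{section}

\title{Noise-stable sampling along multiple rank-1 lattices of prime sizes: the optimal number of lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multiple rank-1 lattices serve as sampling sets in high-dimensional sparse fast Fourier transforms. They should have few nodes, consist of few lattices, and be insensitive to noise. We determine how far these aims are compatible for lattices of prime sizes and known sets of $n$ frequencies with expansion at most $n/\log^2 n$. Suppose that at most $Cn$ nodes are used and that, under white noise, the variance of each Fourier coefficient may exceed its ideal value by a factor $K$. Then $(1+o(1))\log n/\log(CK)$ lattices are necessary in the worst case and always sufficient, provided that $C$ and $K$ tend to infinity and are at most $\exp(\sqrt{\log n})$. For sufficiently large constants $C$ and $K$, the optimal number is of order $\log n$. The lower bound holds already in dimension two, for all generating vectors, and is not tied to a reconstruction algorithm. The upper bound is attained by a fast two-stage method. Moreover, we give frequency sets for which oversampling factor, number of lattices, and condition number cannot all be polylogarithmic in $n$, even if composite sizes, shifts, and weights are allowed.
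\end{abstract}

\section{Introduction}

Rank-1 lattices are classical node sets for high-dimensional cubature. Their group structure also makes them attractive for the reconstruction of a trigonometric polynomial
\[
p(\bx)=\sum_{\bk\in I}\hat p_{\bk}\,e(\bk\cdot\bx),\qquad e(t):=\mathrm{e}^{2\pi\mathrm{i}t},\quad \bx\in\T^d=\R^d/\Z^d,
\]
with a given set $I\subset\Z^d$ of $n$ frequencies, since a one-dimensional fast Fourier transform (FFT) does all the work. However, a single lattice may need of the order of $n^2$ nodes, cf.\ \cite{Kdiss} and, for the consequences in approximation, \cite{BKUV}.

K\"ammerer \cite{Kae16,Kae17} proposed to sample along a union of several lattices. If the expansion of $I$ is $\OO(n)$, then $\OO(\log n)$ random lattices of prime sizes $\OO(n)$ isolate every frequency at least once. This gives $\OO(n\log n)$ nodes, and the condition numbers computed in \cite{Kae17} are small. Approximation results are in \cite{KV,CG}, and a deterministic construction, again with prime sizes, is in \cite{GIKV}.

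K\"ammerer, Potts, and Volkmer \cite{KPV} built these sampling sets into a dimension-incremental sparse FFT, where $I$ is the current set of frequency candidates; see \cite{KKV} for a later variant that exploits sparsity within $I$. The authors of \cite{KPV} ask for sampling sets that are at once small, stable, quick to construct, and equipped with a fast transform. Their experiments indicate a conflict between the first two aims. A variant with decreasing lattice sizes saves most of the samples but tolerates much less noise, cf.\ \cite[Section~5.2]{KPV}. To our knowledge, no lower bound in the literature quantifies this conflict.

In this paper, we determine the trade-off. We measure stability by the \emph{noise amplification} $\alpha(\X,I)$ of a sampling set $\X$. This is the largest variance of a least squares Fourier coefficient under white noise of variance $\sigma^2$, divided by the ideal value $\sigma^2/|\X|$. The largest variance is the relevant one for \cite{KPV}, because every computed coefficient is compared with a threshold. We consider frequency sets with
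\begin{equation}\label{eq:class}
|I|\le n,\qquad N_I:=\max_{\bk,\bh\in I}\|\bk-\bh\|_\infty\le n/\log^2 n .
\end{equation}
Let $L^*(n,C,K)$ be the least $L$ such that every set \eqref{eq:class}, in any dimension, admits a union $\Lambda$ of at most $L$ rank-1 lattices of prime sizes with $|\Lambda|\le Cn$ and $\alpha(\Lambda,I)\le K$.

Our main results are Theorems~\ref{thm:lower} and~\ref{thm:upper}. For every $\varepsilon\in(0,1)$, they provide a constant $c$ such that
\begin{equation}\label{eq:main}
\frac{(1-\varepsilon)\log n}{\log(c\,CK)}\;\le\;L^*(n,C,K)\;\le\;\frac{(1+\varepsilon)\log n}{\log(CK/c)}
\end{equation}
for all large $n$ and all $c\le C,K\le\exp(\sqrt{\log n})$. The lower bound also holds for smaller $C,K\ge1$. Thus oversampling and noise amplification matter essentially through their product alone. For the sampling sets of \cite{KPV}, we obtain the following consequences.
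\begin{itemize}
\item With $\OO(\log n)$ lattices, the logarithmic oversampling can be removed for all sets \eqref{eq:class}, while the noise amplification is bounded and the transform remains fast.
\item For prime sizes, this is impossible with $o(\log n)$ lattices, although $\OO(\log\log n)$ lattices suffice for exact data.
\item Geometrically decreasing prime sizes force a noise amplification $\exp(\Omega(\sqrt{\log n}))$ in the worst case, cf.\ Corollary~\ref{cor:geometric}.
\end{itemize}
Additionally, Theorem~\ref{thm:cond} shows that the small condition numbers observed in \cite{Kae17} do not extend to all frequency sets.

Several ideas come from other work. Small sets with many points on a line in each of many directions are the subject of the arithmetic Kakeya problem, cf.\ \cite{GR}. Sets of this kind give lower bounds for dilations modulo one and for linear hashing, cf.\ \cite{KRS,BCKKW}, and Theorem~\ref{thm:cond} transfers this mechanism to Fourier matrices. Tao \cite{Tao} showed that patterns of high rational complexity permit especially many directions. Random sets that contain a translate of every small pattern appear in \cite{ABS}. Theorem~\ref{thm:lower} needs more than one rich line: it needs $L$ of them through a common point, with only a constant loss per line. In the upper bound, the first stage is the successive elimination of \cite[Section~4]{Kae17}, with the doubly exponential decay known from multilevel hashing \cite{BK}. The second stage follows the idea of averaging hashed residuals, cf.\ \cite{CCF,Price}.

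Section~\ref{sec:pre} collects notation and basic facts. Section~\ref{sec:method} describes the two-stage method. Section~\ref{sec:theory} contains the lower bound, the analysis of the method, and the result on condition numbers. We conclude in Section~\ref{sec:conc}.

\section{Prerequisites}\label{sec:pre}

We write $\Pi_I$ for the space of trigonometric polynomials with frequencies in $I$, $|\bh|$ for the Euclidean norm, and $[a]:=\{0,\dots,a-1\}$. Logarithms are natural. Asymptotic statements refer to $n\to\infty$ with $\varepsilon$ fixed, uniformly in $1\le C,K\le\exp(\sqrt{\log n})$. In particular, $C,K=n^{o(1)}$.

\subsection{Multiple rank-1 lattices}

A rank-1 lattice and its dual are
\[
\Lambda(\bz,M):=\{j\bz/M\colon j\in[M]\}\subset\T^d,\qquad
\Lambda(\bz,M)^\perp:=\{\bh\in\Z^d\colon \bh\cdot\bz\equiv0 \bmod M\}.
\]
We speak of a \emph{prime lattice} if $M$ is prime and $\bz\not\equiv\bzero\bmod M$. In this case, the quotient of $\Z^d$ by the dual is cyclic of order $M$. Distinct prime lattices $\Lambda_\ell=\Lambda(\bz_\ell,M_\ell)$ meet only in the origin, so that
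\begin{equation}\label{eq:sizes}
\sum_\ell M_\ell\le2\,\Big|\bigcup_\ell\Lambda_\ell\Big|.
\end{equation}

Two frequencies \emph{alias} on $\Lambda_\ell$, written $\bk\sim_\ell\bh$, if $\bk-\bh\in\Lambda_\ell^\perp$. Their exponentials then agree on $\Lambda_\ell$, and otherwise they are orthogonal on $\Lambda_\ell$. A \emph{random} generating vector is uniformly distributed on $[M_\ell]^d\setminus\{\bzero\}$. For a prime $M_\ell>N_I$, counting the solutions of one linear congruence gives
\begin{equation}\label{eq:alias}
\mathbb{P}(\bk\sim_\ell\bh)\le1/M_\ell\qquad\text{for distinct }\bk,\bh\in I,
\end{equation}
cf.\ \cite[Lemma~3.1]{Kae17}.

\subsection{Noise amplification}

We are given the values $p(\bx)+\xi(\bx)$ on a finite set $\X$, where the $\xi(\bx)$ are uncorrelated with mean zero and variance $\sigma^2>0$. We define $\alpha(\X,I)$ as the least $K\in[1,\infty]$ such that
\begin{equation}\label{eq:alpha}
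|\hat p_{\bk}|^2\le\frac{K}{|\X|}\sum_{\bx\in\X}|p(\bx)|^2\qquad\text{for all }p\in\Pi_I,\ \bk\in I .
\end{equation}
A finite value requires $|\X|\ge|I|$. Let $\bA(\X,I):=(e(\bk\cdot\bx))_{\bx\in\X,\bk\in I}$ be the Fourier matrix.

\begin{lemma}\label{lem:alpha}
We have $\alpha(\X,I)\le K$ if and only if each $\hat p_{\bk}$, $\bk\in I$, has a linear estimator that is exact on $\Pi_I$ and has variance at most $K\sigma^2/|\X|$. Moreover, $\alpha(\X,I)\le\cond(\bA(\X,I))^2$.
\end{lemma}

\begin{proof}
The estimator with weights $w(\bx)$ has variance $\sigma^2\sum_{\bx}|w(\bx)|^2$. Hence one implication is the Cauchy--Schwarz inequality, and the other is the Riesz representation theorem. The squared largest singular value of $\bA(\X,I)$ is at least $|\X|$, which gives the last claim.
\end{proof}

Nonlinear methods cannot compensate for a failure of \eqref{eq:alpha}. After scaling, such a failure gives a polynomial with a coefficient of modulus $\sigma\sqrt{K/|\X|}$ whose entire sample vector has norm below $\sigma$. Under Gaussian noise, no test distinguishes it reliably from zero.

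For a prime lattice $\Lambda_\ell\subset\X$, one FFT yields the values
\begin{equation}\label{eq:bucket}
b_\ell(\bk):=\frac1{M_\ell}\sum_{\bx\in\Lambda_\ell}\big(p(\bx)+\xi(\bx)\big)e(-\bk\cdot\bx)=\sum_{\bh\in I,\ \bh\sim_\ell\bk}\hat p_{\bh}+\zeta_\ell(\bk).
\end{equation}
The noise term $\zeta_\ell(\bk)$ has variance $\sigma^2/M_\ell$. On one lattice, the terms of non-aliasing frequencies are uncorrelated. Terms of distinct lattices $\Lambda_\ell,\Lambda_j$ have a covariance of modulus $\sigma^2/(M_\ell M_j)$, which is caused by the origin.

\section{Method}\label{sec:method}

The first stage of the method computes preliminary coefficients from a few large lattices. The second stage uses many small lattices, on which a frequency need not be isolated. It removes the aliasing by means of the preliminary coefficients and averages the results, in analogy to \cite[Algorithm~2]{KPV}.

\subsection{Algorithm}

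Let $I$ satisfy \eqref{eq:class} with $n$ large, and let $\varepsilon\in(0,1)$. We put $\delta:=\varepsilon/4$ and $c_1:=2^{16}/\delta$, assume $c_1\le C,K\le\exp(\sqrt{\log n})$, and set
\begin{equation}\label{eq:par}
F:=\lceil\log_2\log_2n\rceil+1,\qquad
L':=\Big\lceil\frac{\log(2n)}{(1-\delta)\log(CK/c_1)}\Big\rceil,\qquad
M:=\frac{Cn}{4L'}.
\end{equation}

The first stage uses lattices $\Lambda_1,\dots,\Lambda_F$. Let $U_0:=I$, and let $U_\ell$ consist of those elements of $U_{\ell-1}$ that alias on $\Lambda_\ell$ with another element of $U_{\ell-1}$. The frequencies $\bk\in U_{\ell-1}\setminus U_\ell$ have \emph{level} $\ell(\bk):=\ell$. We draw an arc $\bh\to\bk$ if $\bh\in I\setminus\{\bk\}$ and $\bh\sim_{\ell(\bk)}\bk$. Then $\bh$ has a lower level than $\bk$, and errors propagate along these arcs.

Let $P(\bh,\bk)$ be the number of directed paths from $\bh$ to $\bk$, with $P(\bh,\bh)=1$, and put
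\[
\pi(\bh):=\sum_{\bk}P(\bh,\bk),\qquad
\omega(\bh):=\frac{2^{\ell(\bh)}}{M_{\ell(\bh)}},\qquad
\Phi:=\sum_{\bh}\omega(\bh)\,\pi(\bh)^2 .
\]
We write $\Phi_\ell$ for the same sum formed in the graph of the levels $1,\dots,\ell$, with $\Phi_0=0$. Frequencies of level $\ell$ do not alias with each other on $\Lambda_\ell$. Hence each vertex has at most one successor on each level, and $\pi(\bh)\le2^F$.

For a lattice $\Lambda_\ell$ of the second stage, the influence of the first stage on a frequency $\bk$ is recorded by
\[
v_{\ell,\bk}(\bh):=\sum_{\bk'\in I\setminus\{\bk\},\ \bk'\sim_\ell\bk}P(\bh,\bk'),\qquad
\|v\|_\omega^2:=\sum_{\bh\in I}\omega(\bh)\,|v(\bh)|^2 .
\]
Algorithm~\ref{alg:construct} builds the sampling set, and Algorithm~\ref{alg:reco} computes the coefficients.

\begin{algorithm}[ht]
\caption{Construction of a two-stage multiple rank-1 lattice.}\label{alg:construct}
Input: $I$, $n$, $\varepsilon$, $C$, $K$.
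\begin{enumerate}
\item For $\ell=1,\dots,F$, choose a prime $M_\ell\in(2^{-\ell-2}Cn,\,2^{-\ell-1}Cn]$ and set $\lambda_\ell:=|U_{\ell-1}|/M_\ell$. Draw random generating vectors $\bz_\ell$ until
\begin{equation}\label{eq:stage1}
|U_\ell|\le4\lambda_\ell|U_{\ell-1}|\quad\text{and}\quad
\Phi_\ell\le(1+12\lambda_\ell)\Phi_{\ell-1}+2^{\ell+2}\lambda_\ell .
\end{equation}
\item For $\ell=F+1,\dots,F+L'$, choose an unused prime $M_\ell\in(M,2M]$ and a random $\bz_\ell$. For each $\bk\in I$, \emph{accept} $\ell$ if $\|v_{\ell,\bk}\|_\omega^2\le\delta K/(32M)$ and the support of $v_{\ell,\bk}$ is disjoint from that of $v_{j,\bk}$ for all $j$ accepted earlier for $\bk$.
\item Let $\mathcal{A}_{\bk}$ be the set of indices accepted for $\bk$. If $|\mathcal{A}_{\bk}|<\delta L'$ for some $\bk$, restart step~2.
\end{enumerate}
Output: $\Lambda=\Lambda_1\cup\dots\cup\Lambda_{F+L'}$, the levels, and the sets $\mathcal{A}_{\bk}$.
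\end{algorithm}

\begin{algorithm}[ht]
\caption{Reconstruction from samples along a two-stage multiple rank-1 lattice.}\label{alg:reco}
Input: the output of Algorithm~\ref{alg:construct} and the samples along $\Lambda$.
\begin{enumerate}
\item Compute the values \eqref{eq:bucket} with one FFT per lattice.
\item In the order of increasing levels, set $a_{\bk}:=b_{\ell(\bk)}(\bk)-\sum_{\bh\to\bk}a_{\bh}$.
\item For $\bk\in I$, set
$\displaystyle\tilde{\hat p}_{\bk}:=\frac1{|\mathcal{A}_{\bk}|}\sum_{\ell\in\mathcal{A}_{\bk}}\Big(b_\ell(\bk)-\sum_{\bk'\in I\setminus\{\bk\},\ \bk'\sim_\ell\bk}a_{\bk'}\Big)$.
\end{enumerate}
Output: $(\tilde{\hat p}_{\bk})_{\bk\in I}$.
\end{algorithm}

\subsection{Number of samples and arithmetic complexity}\label{sec:complexity}

Each stage uses at most $Cn/2$ nodes. Since $2^F\le4\log_2n$ and $L'\le\log n$, all lattice sizes exceed $N_I$, and \eqref{eq:alias} applies. The required primes exist by the prime number theorem. We have $1/(1-\delta)\le1+\varepsilon/3$ and $\log n/\log(CK/c_1)\ge\frac12\sqrt{\log n}$. Therefore, for large $n$,
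\begin{equation}\label{eq:count}
F+L'\le\frac{(1+\varepsilon)\log n}{\log(CK/c_1)} .
\end{equation}

The FFTs in Algorithm~\ref{alg:reco} cost $\OO(Cn\log n)$ operations. For each lattice, the residues $\bk\cdot\bz_\ell\bmod M_\ell$ cost $\OO(dn)$ operations, and the inner sums follow in $\OO(n)$ operations from the sums over the aliasing classes. The total is $\OO((C+d)\,n\log n)$.

For fixed $C$ and $K$, the construction is almost linear as well. Each random attempt succeeds with probability at least $1/2$, cf.\ Section~\ref{sec:upper}. The matrix $P$ has $\OO(n\log n)$ non-zero entries. Each $v_{\ell,\bk}$ is the sum of the columns of $P$ over an aliasing class minus one column, and a vector that passes the norm test has $\OO(\log n)$ non-zero entries. With sparse storage, the expected cost is thus $\OO((d+\log n)\,n\log n)$.

\section{Theoretical results}\label{sec:theory}

\subsection{Lower bound on the number of lattices}\label{sec:lower}

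We first explain the idea. Suppose that a frequency $\bk$ aliases with $D$ other frequencies on each of $L$ lattices. Give $\bk$ the coefficient $1$ and each of these $LD$ companions the coefficient $-1/D$. On every lattice, the term of $\bk$ is cancelled. If there is no further aliasing, the remainder has mean square below $L/D$. So $D\approx KL$ contradicts \eqref{eq:alpha}.

By \eqref{eq:alias} and Markov's inequality, a random lattice of size $Cn/L$ provides that many companions with probability $\OO(1/(CK))$. We build a set in which this order is attained for about $n^{1-\varepsilon}$ frequencies, with enough independence to defeat all choices of lattices at once. The companions of $\bk=Q\by$ will be the points
\begin{equation}\label{eq:ray}
Q\by+\frac Qq\,\bh=\frac Qq\,(q\by+\bh),
\end{equation}
where $\bh$ is a dual vector and $q$ runs through $D$ divisors of an integer $Q$. The main task is to let a single random event put all $D$ points into $I$.

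Throughout this subsection, $\varepsilon\in(0,1)$ is fixed, $n$ is large, and $1\le C,K\le\exp(\sqrt{\log n})$. We put
\begin{gather*}
R:=\lceil13/\varepsilon\rceil,\quad \eta:=1/R,\quad c_2:=10^5R^2,\quad
L_0:=\Big\lfloor\frac{(1-\varepsilon)\log n}{\log(c_2CK)}\Big\rfloor,\quad D:=\lceil8KL_0\rceil,\\
J:=\lfloor n^{\eta/4}\rfloor,\qquad W:=n^{1/2-3\eta},\qquad \tau:=n^{1/2-\eta},\qquad H:=n^{1-\eta}.
\end{gather*}
Note that $1\le L_0\le(\log n)/10$ and $D\le9KL_0\le\exp(2\sqrt{\log n})$. We begin with the arithmetic part of the construction.

\begin{lemma}\label{lem:tiles}
There are positive integers $Q=n^{o(1)}$ and $T$ and, for each $\gamma=1,\dots,R$, a set $\mathcal{Q}_\gamma$ of $D$ positive divisors of $Q$, a set $S_\gamma\subset\Z^2$, and a family $\mathcal{E}_\gamma$ of pairwise disjoint subsets of $\Z^2$, called tiles, with the following properties.
\begin{enumerate}
\item[(i)] We have $|\mathcal{E}_\gamma|\ge n^{(1-12\eta)/R}$ and $|S_\gamma|\le2T$, and every tile has $T$ elements. The tiles and the sets $S_\gamma$ lie in the disc of radius $W$ about the origin.
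\item[(ii)] For every choice of tiles $E_\gamma\in\mathcal{E}_\gamma$, $\gamma=1,\dots,R$, there is $\by\in\Z^2$ with $|\by|\le W$ and
\[
q\by-E_\gamma\subset S_\gamma\qquad\text{for all }\gamma\text{ and all }q\in\mathcal{Q}_\gamma .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\nu:=\log n$ and $m:=\lceil\exp(\nu^{0.6})\rceil$, and choose distinct primes $m_1,\dots,m_R$ in $[m,2m]$. Let $Q$ be the product of all primes up to $\nu^{0.9}$. Then $Q\le4^{\nu^{0.9}}=n^{o(1)}$, and $Q$ has $s=\nu^{0.9+o(1)}$ prime factors. Put $j:=\lfloor4\log m/(0.9\log\nu)\rfloor=\nu^{0.6+o(1)}$. A product of $j$ of these primes is at most $m^4$, and there are
\[
\binom sj\ge(s/j)^j=\nu^{(0.3+o(1))j}=m^{4/3+o(1)}\ge2mD
\]
such products. Hence $D$ of them lie in one residue class $\rho_\gamma$ modulo $m_\gamma$. They form $\mathcal{Q}_\gamma$. The class $\rho_\gamma$ is invertible, because $m_\gamma\nmid Q$.

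Next, put $Y:=m_1\cdots m_R$, $V:=m^4Y$, and $B:=m^{R+6}$. Let $t$ be maximal with $2B^t\le W$. For $X\subset\Z$, we write
\[
\langle X\rangle:=\Big\{\sum_{i=0}^{t-1}B^i\bx_i\colon \bx_i\in X^2\Big\}\subset\Z^2 .
\]
We define
\[
S_\gamma:=m_\gamma\langle[V+m^3Y]\rangle,\qquad
\mathcal{E}_\gamma:=\big\{\br-m_\gamma\langle[V]\rangle\colon \br\in\langle[m_\gamma]\rangle\big\}.
\]
Since $2m_\gamma V\le B$, all digits that occur are smaller than $B$. Thus all these sets lie in the disc of radius $W$. Each tile has $T:=V^{2t}$ elements, and $|S_\gamma|=(1+1/m)^{2t}\,T\le2T$.

If the tiles of $\br$ and $\br'$ meet, then $\br+m_\gamma\bt'=\br'+m_\gamma\bt$ for some $\bt,\bt'\in\langle[V]\rangle$. Comparing the digits in base $B$ and reducing them modulo $m_\gamma$ gives $\br=\br'$. Because $B=n^{o(1)}$, the number of tiles is at least
\[
m^{2t}=B^{2t/(R+6)}=n^{(1-6\eta)/(R+6)-o(1)}\ge n^{(1-12\eta)/R}.
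\]
This proves (i).

For (ii), let $E_\gamma$ belong to $\br_\gamma$. By the Chinese remainder theorem, there is $\by\in\langle[Y]\rangle$ such that each of its $2t$ digits $y$ satisfies $\rho_\gamma y\equiv r_\gamma\bmod m_\gamma$ for all $\gamma$, where $r_\gamma$ is the corresponding digit of $\br_\gamma$. For $q\in\mathcal{Q}_\gamma$, we get $qy-r_\gamma=m_\gamma\lfloor qy/m_\gamma\rfloor$ with $0\le\lfloor qy/m_\gamma\rfloor<m^3Y$. Hence $q\by-\br_\gamma\in m_\gamma\langle[m^3Y]\rangle$, and adding $m_\gamma\langle[V]\rangle$ yields (ii).
\end{proof}

Next, we classify the prime lattices in $\T^2$ of size at most $Cn$. Those of size at most $H$ are \emph{small}, and the others are \emph{large}. A large lattice is \emph{thin} if its dual contains a non-zero vector of length at most $\tau$, and \emph{regular} otherwise.

Let $\Lambda$ be regular of size $M$. We fix a Lagrange--Gauss reduced basis $\bb_1,\bb_2$ of $\Lambda^\perp$, so that $|\bb_1||\bb_2|\le2M$. Both lengths exceed $\tau$, and so both are at most $2Cn/\tau=n^{1/2+\eta+o(1)}$. The set
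\[
\mathcal{H}(\Lambda):=\{a_1\bb_1+a_2\bb_2\colon a_i\in\Z,\ 1\le a_i\le H/|\bb_i|\}
\]
consists of non-zero dual vectors of length at most $2H$, and
\begin{equation}\label{eq:H}
|\mathcal{H}(\Lambda)|\ge H^2/(8M).
\end{equation}
Most of these vectors are in general position with respect to any other large lattice.

\begin{lemma}\label{lem:sep}
Let $\Lambda$ be regular, and let $\Lambda'\ne\Lambda$ be large.
\begin{enumerate}
\item[(i)] Each coset of $\Lambda'^\perp$ contains at most a fraction $1/J$ of $\mathcal{H}(\Lambda)$.
\item[(ii)] If $\Lambda'$ is regular, then $\dist(\bh,\Lambda'^\perp)\le2W$ for at most a fraction $2/J$ of the $\bh\in\mathcal{H}(\Lambda)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The two duals are distinct subgroups of prime index. Hence some $\bb\in\{\bb_1,\bb_2\}$ does not belong to $\Lambda'^\perp$, and then $a\bb\notin\Lambda'^\perp$ for all integers $1\le a\le H$. The set $\mathcal{H}(\Lambda)$ splits into arithmetic progressions with step $\bb$ and length $A:=\lfloor H/|\bb|\rfloor$, where
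\[
H\ge A\ge n^{1/2-2\eta-o(1)}\ge5J^2W .
\]
Each progression meets a coset at most once, which gives (i).

For (ii), we claim that some integer $1\le a\le5JW$ satisfies
\begin{equation}\label{eq:far}
\dist(ja\bb,\Lambda'^\perp)>4W\qquad\text{for }1\le j<J .
\end{equation}
If $a=1$ fails, then $a_0\bb\equiv\br$ modulo $\Lambda'^\perp$ for some $1\le a_0<J$ and some $\br\in\Z^2$ with $1\le|\br|\le4W$. Put $a_1:=\lfloor4W/|\br|\rfloor+1\le5W$ and $a:=a_0a_1$. Then $ja\bb\equiv ja_1\br$ and $4W<|ja_1\br|\le8JW\le\tau/2$. As $\Lambda'$ is regular, the point of $\Lambda'^\perp$ nearest to $ja_1\br$ is the origin. This proves \eqref{eq:far}.

Now split each progression into subprogressions with step $a\bb$. Each of them has at least $J$ terms. By \eqref{eq:far}, at most one of any $J$ consecutive terms lies within distance $2W$ of $\Lambda'^\perp$. This gives (ii).
\end{proof}

We now introduce the randomness. Let $\Sigma_1,\dots,\Sigma_R$ be independent random subsets of $\Z^2\cap[-3H,3H]^2$, where each point is included independently with probability
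\[
\theta:=\frac{n}{320\,RDTH^2}.
\]
A \emph{configuration} is a list of at most $L_0$ distinct large lattices $\Lambda_\ell$ with $\sum_\ell M_\ell\le2Cn$. For each configuration, we fix a partition of its regular members into $R$ groups of at most $g:=\lceil L_0/R\rceil$ lattices. We write $\gamma(\ell)$ for the group of $\Lambda_\ell$.

\begin{lemma}\label{lem:dir}
With probability $1-o(1)$, every configuration admits tiles $E_\gamma\in\mathcal{E}_\gamma$ and vectors $\bh_\ell\in\mathcal{H}(\Lambda_\ell)$, one for each regular member, with the following properties.
\begin{enumerate}
\item[(i)] The set $\bh_\ell+E_{\gamma(\ell)}$ meets $\Sigma_{\gamma(\ell)}$.
\item[(ii)] For every member $\Lambda_j$, the vectors $(Q/q)\bh_\ell$ with $\ell\ne j$ and $q\in\mathcal{Q}_{\gamma(\ell)}$ are pairwise incongruent modulo $\Lambda_j^\perp$.
\end{enumerate}
\end{lemma}

\begin{proof}
We fix a configuration and treat the groups in turn. For group $\gamma$, we condition on $\Sigma_1,\dots,\Sigma_{\gamma-1}$, which determine the vectors of the earlier groups. For each tile $E\in\mathcal{E}_\gamma$, we run a trial with one step for each lattice of the group.

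In the step for $\Lambda_\ell$, call $\bh\in\mathcal{H}(\Lambda_\ell)$ \emph{admissible} if
\begin{enumerate}
\item[(a)] $\dist(\bh,\Lambda_j^\perp)>2W$ for all regular $\Lambda_j$ with $j\ne\ell$, and
\item[(b)] for all $j\ne\ell$, we have $\bh\notin\Lambda_j^\perp$ and $(Q/q)\bh-(Q/q')\bh_i\notin\Lambda_j^\perp$ whenever $q\in\mathcal{Q}_\gamma$, $q'\in\mathcal{Q}_{\gamma(i)}$, and $\bh_i$ was chosen in an earlier group or earlier in this trial.
\end{enumerate}
If $\bh+E$ meets $\Sigma_\gamma$ for some admissible $\bh$, we let $\bh_\ell$ be the first such vector in a fixed order. Otherwise, the trial fails. The first trial that completes all steps supplies $E_\gamma$ and the vectors of the group.

If each group has a successful trial, then (i) holds by construction. Property (ii) follows from (b). For two different divisors and the same $\bh_\ell$, we use here that $\bh_\ell\notin\Lambda_j^\perp$ and $0<|Q/q-Q/q'|<M_j$.

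It remains to estimate the probabilities. Since $Q<M_j$, multiplication by $Q/q$ permutes the cosets of $\Lambda_j^\perp$. Thus (b) excludes at most $1+L_0D^2$ cosets for each $j$. By Lemma~\ref{lem:sep}, the fraction of inadmissible vectors is at most $L_0(3+L_0D^2)/J\le1/2$.

The vectors that satisfy (a), taken over all lattices of the group, have mutual distances greater than $2W$. For one lattice this follows from $\tau>2W$, and for different lattices from (a). Consequently, the sets $\bh+E$ are pairwise disjoint as $\bh$ runs through these vectors and $E$ runs through $\mathcal{E}_\gamma$. They lie in $[-3H,3H]^2$. Hence the trials are independent, and every step inspects points that no other step inspects.

By \eqref{eq:H}, the step for $\Lambda_\ell$ succeeds, given the earlier steps, with probability at least
\[
1-\mathrm{e}^{-\mu_\ell}\ge(1+1/\mu_\ell)^{-1},\qquad
\mu_\ell:=\frac{\theta TH^2}{16M_\ell}=\frac{n}{5120\,RDM_\ell}.
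\]
We apply the inequality of arithmetic and geometric means, adding factors $1$ if the group has fewer than $g$ members. With $D/g\le9KR$, we obtain
\[
\prod_{\ell\colon\gamma(\ell)=\gamma}(1+1/\mu_\ell)\le\Big(1+\frac{10240\,RDC}{g}\Big)^{g}\le(c_2CK)^g\le n^{(1-\varepsilon)/R+o(1)} .
\]
So each trial succeeds with probability at least $n^{-(1-\varepsilon)/R-o(1)}$. There are at least $n^{(1-12\eta)/R}$ trials, and $\varepsilon\ge13\eta$. Therefore, all of them fail with probability at most $\exp(-n^{\eta^2/2})$.

There are at most $(Cn)^3$ prime lattices of size at most $Cn$, and hence $\exp(\OO(\log^2n))$ configurations. A union bound over the configurations and groups completes the proof.
\end{proof}

We combine the three lemmas. The resulting bound tolerates a number of additional nodes in arbitrary position.

\begin{theorem}\label{thm:lower}
Let $\varepsilon\in(0,1)$ and $c_2=10^5\lceil13/\varepsilon\rceil^2$. For all $n\ge n_0(\varepsilon)$ and all $1\le C,K\le\exp(\sqrt{\log n})$, there is a set $I\subset\Z^2$ with $|I|=n$ and $N_I\le n^{1-1/c_2}\le n/\log^2n$ that has the following property. If $\X$ consists of $L$ prime lattices and at most $n/(2K\log^2n)$ further nodes, and if
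\[
|\X|\le Cn\qquad\text{and}\qquad\alpha(\X,I)\le K,
\]
then
\[
L>\frac{(1-\varepsilon)\log n}{\log(c_2CK)} .
\]
\end{theorem}

\begin{proof}
Let $I_0$ be the set of all integer points of length at most $n^{1/2-\eta/2}$, and let
\[
I_1:=\bigcup_{\gamma=1}^R\ \bigcup_{q\in\mathcal{Q}_\gamma}\frac Qq\,(\Sigma_\gamma+S_\gamma).
\]
We have $|I_0|=o(n)$ and $\E|I_1|\le RD\cdot40H^2\theta\cdot2T=n/4$. So we can fix sets $\Sigma_\gamma$ for which $|I_1|\le n/2$ and the conclusion of Lemma~\ref{lem:dir} holds. Both $I_0$ and $I_1$ lie in $[-4QH,4QH]^2$. We extend $I_0\cup I_1$ within this square to a set $I$ of $n$ elements. Then $N_I\le8QH\le n^{1-\eta/2}\le n^{1-1/c_2}$.

Assume that $\X$ satisfies the hypotheses with $L\le L_0$. Then $|\X|\ge n$. By \eqref{eq:sizes}, its distinct large lattices form a configuration. We take tiles $E_\gamma$ and vectors $\bh_\ell$ from Lemma~\ref{lem:dir}, and then $\by$ from Lemma~\ref{lem:tiles}(ii).

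For a regular member $\Lambda_\ell$ of group $\gamma$, there is $\bt\in E_\gamma$ with $\bh_\ell+\bt\in\Sigma_\gamma$. For all $q\in\mathcal{Q}_\gamma$, it follows that
\[
q\by+\bh_\ell=(\bh_\ell+\bt)+(q\by-\bt)\in\Sigma_\gamma+S_\gamma .
\]
By \eqref{eq:ray}, the points $Q\by+(Q/q)\bh_\ell$ belong to $I_1$. We put
\[
u_\ell(\bx):=\frac1D\sum_{q\in\mathcal{Q}_\gamma}e\Big(\frac Qq\,\bh_\ell\cdot\bx\Big).
\]

Next, we treat the thin members. Any two dual vectors of a large lattice with lengths at most $\tau$ are parallel, since their determinant is a multiple of the lattice size and $\tau^2<H$. Moreover, dividing such a vector by the greatest common divisor of its entries gives a dual vector again, as the size is a prime greater than $\tau$. So the dual of a thin lattice contains exactly one pair $\pm\bw$ of primitive vectors of length at most $\tau$. Let $\mathcal{W}$ contain one vector from each pair that occurs, and put
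\[
u_{\bw}(\bx):=\frac1J\sum_{j=1}^Je(j\bw\cdot\bx),\qquad\bw\in\mathcal{W}.
\]
The points $Q\by+j\bw$, $0\le j\le J$, belong to $I_0$, because $QW+J\tau\le n^{1/2-\eta/2}$. On a large lattice whose dual does not contain $\bw$, the mean square of $u_{\bw}$ is $1/J$.

Now consider
\begin{equation}\label{eq:witness}
p(\bx):=e(Q\by\cdot\bx)\Big(1-\sum_{\Lambda_\ell\text{ regular}}u_\ell(\bx)-\sum_{\bw\in\mathcal{W}}u_{\bw}(\bx)\Big).
\end{equation}
We have $Q\by\in I_0$, $p\in\Pi_I$, $\hat p_{Q\by}=1$, and $|p|\le L_0+1\le\log n$. On a regular member $\Lambda_j$, the term $u_j$ equals $1$. On a thin member $\Lambda_j$, exactly one of the terms $u_{\bw}$ equals $1$. In both cases the constant term cancels. By Lemma~\ref{lem:dir}(ii), the exponentials in the remaining terms $u_\ell$ are pairwise orthogonal on $\Lambda_j$. Hence
\[
\frac1{M_j}\sum_{\bx\in\Lambda_j}|p(\bx)|^2\le\Big(\sqrt{\frac{L_0}D}+\frac{L_0}{\sqrt J}\Big)^2\le\frac1{6K}.
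\]
On the small lattices and the further nodes, we use $|p|\le\log n$. Together with \eqref{eq:sizes}, this gives
\[
\sum_{\bx\in\X}|p(\bx)|^2\le\frac{|\X|}{3K}+L_0H\log^2n+\frac n{2K}<\frac{|\X|}K ,
\]
in contradiction to \eqref{eq:alpha}. Thus $L\ge L_0+1$.
\end{proof}

\begin{remark}
The theorem holds in every dimension $d\ge2$ for the set $I\times\{\bzero\}$. Under projection to the first two coordinates, a prime lattice maps either bijectively onto a prime lattice or onto the origin. We form \eqref{eq:witness} for the distinct large projections. Then we add a multiple of one more term $u_{\bw}$ inside the bracket, where $\bw$ is primitive, $|\bw|\le\tau$, and $\pm\bw\notin\mathcal{W}$, so as to obtain $p(\bzero)=0$. The multiplier has modulus at most $L_0$. Hence the bounds $|p|\le\log n$ and $1/(6K)$ remain valid.
\end{remark}

Suppose that each lattice is sized for the frequencies that are still unresolved, as in \cite[Section~4]{Kae17}, and resolves a fixed fraction of them. Then the sizes decrease geometrically until they reach the order of $N_I$. Such a profile rules out a polylogarithmic noise amplification in the worst case.

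\begin{corollary}\label{cor:geometric}
Let $C_0\ge1$ and $\varrho\in(0,1)$. There is $c_0>0$ such that, for all large $n$, some set $I\subset\Z^2$ of $n$ frequencies satisfies \eqref{eq:class} and the following. Every union $\Lambda$ of at most $\log^2n$ prime lattices with sizes $M_\ell\le C_0\max\{\varrho^\ell n,N_I\}$ has $\alpha(\Lambda,I)>\exp(c_0\sqrt{\log n})$.
\end{corollary}

\begin{proof}
Choose $c_0\in(0,1]$ with $3c_0^2<\log(1/\varrho)$. We apply Theorem~\ref{thm:lower} with $\varepsilon=1/2$, $C=1+C_0/(1-\varrho)$, and $K=\exp(c_0\sqrt{\log n})$. Then $|\Lambda|\le Cn$. Let $L:=\lfloor\sqrt{\log n}/(3c_0)\rfloor$. The lattices with $\ell>L$ contain $\OO(\varrho^Ln+N_I\log^2n)=o(n/(K\log^2n))$ nodes, which we count as further nodes. If $\alpha(\Lambda,I)\le K$, the theorem gives $L>(1-o(1))\sqrt{\log n}/(2c_0)$, a contradiction.
\end{proof}

\subsection{Noise amplification of the two-stage method}\label{sec:upper}

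We return to the notation of Section~\ref{sec:method} and analyze the two stages in turn.

\begin{lemma}\label{lem:stage1}
Each draw in step~1 of Algorithm~\ref{alg:construct} satisfies \eqref{eq:stage1} with probability at least $1/2$. After step~1, we have $U_F=\emptyset$ and $\Phi\le500/C$.
\end{lemma}

\begin{proof}
We condition on the first $\ell-1$ lattices. By \eqref{eq:alias}, we have $\E|U_\ell|\le\lambda_\ell|U_{\ell-1}|$.

Let $\bh$ have a level below $\ell$, and let $\pi_0$ be the number of paths from $\bh$ in the current graph. Each of these paths extends to level $\ell$ in at most one way. It does so with probability at most $\lambda_\ell$, since its endpoint has to alias with an element of $U_{\ell-1}$. Thus the number $X$ of new paths satisfies $0\le X\le\pi_0$ and $\E X\le\lambda_\ell\pi_0$, so that $\E(\pi_0+X)^2-\pi_0^2\le3\lambda_\ell\pi_0^2$. The new vertices contribute at most $2^\ell\lambda_\ell$ to $\Phi_\ell$. Therefore,
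\[
\E(\Phi_\ell-\Phi_{\ell-1})\le3\lambda_\ell\Phi_{\ell-1}+2^\ell\lambda_\ell .
\]
The increment is non-negative. By Markov's inequality, each condition in \eqref{eq:stage1} fails with probability at most $1/4$.

Since $M_\ell\le4M_{\ell+1}$, the first condition gives $\lambda_{\ell+1}\le16\lambda_\ell^2$. Also, $\lambda_1\le8/C\le1/32$. By induction,
\[
\lambda_\ell\le\frac8C\,2^{1-2^{\ell-1}} .
\]
As $2^{F-1}\ge\log_2n$, we get $|U_F|\le4\lambda_Fn\le64/C<1$. Moreover, $\sum_\ell\lambda_\ell\le16/C\le1/16$ and $\sum_\ell2^\ell\lambda_\ell\le48/C$. The second condition now yields $\Phi\le\mathrm{e}^{3/4}\cdot192/C\le500/C$.
\end{proof}

In particular, the $\OO(\log\log n)$ lattices of the first stage already determine $p$ from exact data.

\begin{lemma}\label{lem:stage2}
With probability at least $1/2$, step~2 of Algorithm~\ref{alg:construct} gives $|\mathcal{A}_{\bk}|\ge\delta L'$ for all $\bk\in I$.
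\end{lemma}

\begin{proof}
We fix $\bk$ and $\ell$ and condition on all earlier lattices. We have $0\le v_{\ell,\bk}(\bh)\le\pi(\bh)$ and, by \eqref{eq:alias}, $\E\,v_{\ell,\bk}(\bh)\le\pi(\bh)/M$. Hence $\E\|v_{\ell,\bk}\|_\omega^2\le\Phi/M\le500/(CM)$. So the norm test fails with probability at most $16000/(\delta CK)$.

The vectors $v_{j,\bk}$ have integer entries, and $\omega\ge1/(Cn)$. A vector that passes the norm test therefore has at most $Cn\cdot\delta K/(32M)\le KL'$ non-zero entries. The supports accepted so far thus cover at most $KL'^2$ frequencies. At each of them, $v_{\ell,\bk}$ is non-zero with probability at most $2^F/M$. So the support test fails with probability at most $n^{-1+o(1)}$.

Altogether, $\ell$ is rejected with conditional probability at most $\beta:=2^{14}/(\delta CK)=c_1/(4CK)$. By \eqref{eq:par}, more than $(1-\delta)L'$ rejections occur with probability at most
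\[
2^{L'}\beta^{(1-\delta)L'}\le(4\beta)^{(1-\delta)L'}\le\frac1{2n}.
\]
A union bound over $\bk\in I$ finishes the proof.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\varepsilon\in(0,1)$, $c_1=2^{18}/\varepsilon$, $n\ge n_0(\varepsilon)$, and $c_1\le C,K\le\exp(\sqrt{\log n})$. For every $d$ and every $I\subset\Z^d$ with \eqref{eq:class}, Algorithm~\ref{alg:construct} terminates almost surely. It returns a union $\Lambda$ of $L$ prime lattices of distinct sizes with
\[
|\Lambda|\le Cn,\qquad\alpha(\Lambda,I)\le K,\qquad L\le\frac{(1+\varepsilon)\log n}{\log(CK/c_1)} .
\]
Algorithm~\ref{alg:reco} is exact on $\Pi_I$, needs $\OO((C+d)\,n\log n)$ arithmetic operations, and satisfies $\E|\tilde{\hat p}_{\bk}-\hat p_{\bk}|^2\le K\sigma^2/(Cn)$ for all $\bk\in I$, where the expectation is over the noise only.
\end{theorem}

\begin{proof}
In view of Lemmas~\ref{lem:alpha}, \ref{lem:stage1}, \ref{lem:stage2} and Section~\ref{sec:complexity}, only the error estimate remains. By \eqref{eq:bucket},
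\[
a_{\bk}-\hat p_{\bk}=\zeta_{\ell(\bk)}(\bk)-\sum_{\bh\to\bk}(a_{\bh}-\hat p_{\bh}).
\]
By induction over the levels, $a_{\bk}-\hat p_{\bk}$ is a linear combination of the terms $\zeta_{\ell(\bh)}(\bh)$ with coefficients of modulus at most $P(\bh,\bk)$. Consequently, $\tilde{\hat p}_{\bk}-\hat p_{\bk}=Z_1-Z_2$, where
\[
Z_1=\frac1{|\mathcal{A}_{\bk}|}\sum_{\ell\in\mathcal{A}_{\bk}}\zeta_\ell(\bk),\qquad
Z_2=\sum_{\bh\in I}t(\bh)\,\zeta_{\ell(\bh)}(\bh),\qquad
|t|\le\frac1{|\mathcal{A}_{\bk}|}\sum_{\ell\in\mathcal{A}_{\bk}}v_{\ell,\bk}.
\]
This shows exactness for noiseless data. Since $|\mathcal{A}_{\bk}|M\ge\delta Cn/4$, the covariances stated after \eqref{eq:bucket} give
\[
\E|Z_1|^2\le\frac{\sigma^2}{|\mathcal{A}_{\bk}|M}+\frac{\sigma^2}{M^2}\le\frac{8\sigma^2}{\delta Cn}.
\]
We split $Z_2$ by levels and apply the Cauchy--Schwarz inequality with the weights $2^{-\ell}$, whose sum is less than $1$. Within a level, the noise terms are uncorrelated. Since the accepted vectors have disjoint supports, we obtain
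\[
\E|Z_2|^2\le\sigma^2\|t\|_\omega^2\le\frac{\sigma^2}{|\mathcal{A}_{\bk}|^2}\sum_{\ell\in\mathcal{A}_{\bk}}\|v_{\ell,\bk}\|_\omega^2\le\frac{\delta K\sigma^2}{32\,|\mathcal{A}_{\bk}|M}\le\frac{K\sigma^2}{8Cn}.
\]
Hence $\E|Z_1-Z_2|^2\le(16/\delta+K/4)\,\sigma^2/(Cn)\le K\sigma^2/(Cn)$.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} prove \eqref{eq:main} with $c=\max\{c_1,c_2\}$. If $C$ and $K$ tend to infinity within the admitted range, we may let $\varepsilon$ tend to zero and obtain
\[
L^*(n,C,K)=(1+o(1))\,\frac{\log n}{\log(CK)} .
\]

\subsection{Condition numbers}

One might hope to replace $\alpha(\Lambda,I)$ in Theorem~\ref{thm:upper} by the squared condition number. A single line of the form \eqref{eq:ray} already prevents this, and here we need no assumption on the lattice sizes being prime.

\begin{theorem}\label{thm:cond}
Let $n$ be large and $D:=\lfloor\exp(\log n/(10\log\log n))\rfloor$. There is a set $I\subset\Z^2$ with $|I|=n$ and $N_I\le n^{0.9}$ such that every union $\X$ of $L$ arbitrarily shifted rank-1 lattices, each with at most $Dn$ nodes, satisfies
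\[
\cond(\bA(\X,I))^2\ge D/L .
\]
The same holds after multiplying the rows by arbitrary positive weights.
\end{theorem}

\begin{proof}
Choose a prime $m\in(5D,10D]$, and let $Q$ be the product of all primes up to $\frac13\log n$. By the prime number theorem, $Q=n^{1/3+o(1)}$, and $Q$ has $2^{(1/3+o(1))\log n/\log\log n}\ge mD$ divisors. Let $\mathcal{Q}$ consist of $D$ divisors in one residue class $\rho$ modulo $m$. This class is invertible. With $H:=\sqrt{Dn}$, the set
\[
\bigcup_{q\in\mathcal{Q}}\frac Qq\,\big(m\Z^2\cap[-2H,2H]^2\big)
\]
has at most $25DH^2/m^2\le n$ elements. We extend it within $[-2QH,2QH]^2$ to a set $I$ of $n$ elements. Then $N_I\le n^{5/6+o(1)}$.

Let $w(\bx)$ be the squared row weights, normalized to sum $1$. One of the shifted lattices, say $\Lambda+\boldsymbol{\Delta}$, carries a weight of at least $1/L$. The index of $\Lambda^\perp$ is $|\Lambda|\le H^2$. By the pigeonhole principle, $\Lambda^\perp$ contains some $\bh\ne\bzero$ with $\|\bh\|_\infty\le H$. Choose $\by\in[m]^2$ with $\rho\by+\bh\in m\Z^2$. For $q\in\mathcal{Q}$, we have $q\by+\bh\in m\Z^2$ and $\|q\by+\bh\|_\infty\le Qm+H\le2H$.

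Thus the $D$ distinct points $\bk_q:=Q\by+(Q/q)\bh$ belong to $I$, and they alias on $\Lambda$. The polynomial $\sum_qe(\bk_q\cdot(\bx-\boldsymbol{\Delta}))$ has modulus $D$ on $\Lambda+\boldsymbol{\Delta}$, and its coefficient vector has squared norm $D$. So the squared largest singular value of the weighted matrix is at least $D/L$. The smallest singular value is at most $1$, because all columns have norm $1$.
\end{proof}

\subsection{Discussion}

Theorem~\ref{thm:upper} applies to step~2b of \cite[Algorithm~3]{KPV}. Suppose that the search domain lies in $[-N,N]^d$ and that at most $s$ frequencies are carried over from the previous dimension. Then the candidate set has at most $n=s(2N+1)$ elements, and it satisfies \eqref{eq:class} whenever $s\ge\log^2n$. In this case, one detection iteration needs $\OO(sN)$ instead of $\OO(sN\log(sN))$ nodes, and the noise contributes a variance $\OO(\sigma^2/(sN))$ to each computed coefficient. Conversely, the sets of Theorem~\ref{thm:lower} occur as candidate sets if they are used as search domains.

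Our lower bounds concern the worst case. They do not describe the random frequency sets tested in \cite{KPV}. They also concern complete lattices, so they do not apply to subsampled lattices as in \cite{BKPU}. The constants were chosen for simple proofs, and we make no claim about the performance for practical values of $n$.

Two questions remain open. First, the proof of Theorem~\ref{thm:lower} uses that distinct prime lattices share only the origin, and we do not know whether the bound persists for composite sizes or shifted lattices. Second, Theorem~\ref{thm:upper} treats uncorrelated noise. Stability under adversarial noise requires a lower bound on the smallest singular value, which we have not established for the two-stage sampling sets.

\section{Conclusion}\label{sec:conc}

For multiple rank-1 lattices of prime sizes and frequency sets with \eqref{eq:class}, we determined the number of lattices that is needed for a given oversampling factor $C$ and noise amplification $K$. As long as both lie between a large constant and $\exp(\sqrt{\log n})$, this number is of order $\log n/\log(CK)$, and the leading constant tends to $1$ as $C$ and $K$ grow. Hence the oversampling in \cite{KPV} can be reduced to a constant with bounded noise amplification, but then the logarithmic number of lattices cannot be reduced. If stability is measured by the condition number instead, even polylogarithmic bounds on all three quantities are impossible in general.

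\end{document}
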